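# A Rearrangement Theorem for the Two-Line Synchronization Bus Timetabling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synchronization Bus Timetabling problem (SBT) lets headways deviate from their mean so that more buses can meet. Known valid inequalities bound the number of meetings, but they do not say which trips should meet or how much the flexibility is worth. We answer both questions for two lines and one node, when the timetable repeats after the planning period and the waiting window is shorter than the sum of the two minimum headways. Some optimal timetable then synchronizes the pairs of trips that even headways would synchronize if the window were wider, with ties broken in a simple way. The condition on the window cannot be weakened to a non-strict inequality. In the same setting, the optimum is computable in time polynomial in the binary length of the data, and it equals a minimum of 2×2 determinants if one line has even headways. For short windows and most frequency ratios between 1 and 2, a small relative headway amplitude ε gains on the order of √ε synchronizations per trip. For the original, non-repeating model with two flexible lines and one node, we determine the optimum up to an additive term independent of the length of the planning period. With arbitrarily many nodes and frequencies written in binary, the original model is NEXP-complete, even for two lines.

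**Keywords:** bus timetabling; synchronization; flexible headways; majorization; high multiplicity.

## 1 Introduction

A planner who sets the departure times of a bus line has two competing aims. Even headways keep waits at ordinary stops short, while uneven ones allow more connections with other lines. SBT balances the two by keeping each headway within a given amplitude of its mean and maximizing the number of synchronized pairs of trips.

Ceder et al. (2001) maximize simultaneous arrivals, and Eranki (2004) allows a waiting window. Ibarra-Rojas and Rios-Solis (2012) formulate SBT and prove it NP-hard. Our starting point is the study of Ibarra-Rojas et al. (2012), published in revised form by Fouilhoux et al. (2016). Its knapsack and half-cross inequalities come from two lines at one node, and they close most of the gap in its experiments. Wu et al. (2016) study the trade-off between transfers and changes to an evenly spaced timetable. For events with fixed but different periods, see Burkard (1986) and van Lieshout and Lindner (2025).

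In SBT a line is described by its frequency and amplitude alone. An instance with two lines and one node is therefore only a handful of numbers. We ask how these numbers determine the optimal synchronization matrix, and whether its value can be found without listing the trips. To our knowledge, this question has not been considered.

Our main tool is to uncross a curve and its translates on a torus. The idea comes from the theory of minimal geodesics (Hedlund, 1932) and of Frenkel–Kontorova chains (Aubry and Le Daeron, 1983); Bangert (1988) gives a survey. When one line has even headways, the other is such a chain, and ordered optima are to be expected from that theory. Hajek (1985) proves a related extremal property of regular sequences. Models with two deformable chains are studied by Matsukawa and Fukuyama (1994) and Cazeaux et al. (2016). The additional step here is a choice of coordinates in which uncrossing preserves every relevant waiting time, the total duration, and the headway bounds of both lines.

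Our contributions are the following. The first three concern repeating timetables for two lines and one node, with a window shorter than the sum of the minimum headways. Every window in the benchmark of Ibarra-Rojas et al. (2012) satisfies this condition.

- We prove a rearrangement theorem and deduce that an explicit pattern, a strip, is optimal (Theorems 1 and 2).
- We compute the optimum in time polynomial in the binary input length (Theorem 3). The integer program itself is exponentially larger than this input.
- We give determinant inequalities that are exact when one line has even headways, and derive a square-root law for the value of flexibility (Theorem 4 and Corollary 1).
- For the original two-line model, we estimate the optimum with one node, and prove NEXP-completeness with many nodes and binary frequencies (Theorems 5 and 6).

Section 1.1 states the problem. Section 2 treats optimal patterns, Section 3 the determinant inequalities, and Section 4 the original model. Section 5 gives examples, and Section 6 concludes.

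### 1.1 Two-Line Synchronization Problem

The data for lines $i$ and $j$ are rational numbers.

- $T$: the planning period.
- $m=f^i$ and $n=f^j$: the frequencies, which are positive integers.
- $[h^i,H^i]$ and $[h^j,H^j]$: the headway ranges. For each line, $h=T/f-\delta>0$ and $H=T/f+\delta$, with amplitude $\delta\ge0$. A line is *rigid* if $\delta=0$.
- $t^i,t^j$ and $[w,W]$: the travel times to the node and its waiting window. We put $L=W-w$.

In the *original model*, each line has departure times $X_1,\dots,X_f$ with
$$0\le X_1\le H,\qquad T-H\le X_f\le T,\qquad h\le X_{p+1}-X_p\le H .$$
Put $a_p=X^i_p+t^i+w$ and $b_q=X^j_q+t^j$. The *lag* of the pair $(p,q)$ is $d(p,q)=b_q-a_p$, and the pair is *synchronized* if $0\le d(p,q)\le L$. The objective is the number of synchronized pairs, summed over the nodes if there are several.

In the *cyclic model*, the indices range over $\mathbb Z$ and the conditions on the first and last trips are replaced by
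$$a_{p+m}=a_p+T,\qquad b_{q+n}=b_q+T .$$
We call this a timetable of *type* $(m,n)$ and *period* $T$. Pairs are counted modulo $(m,n)$, and $\sigma$ denotes the maximum number of synchronized pairs.

Let $g=\gcd(m,n)$, $m_0=m/g$ and $n_0=n/g$. The *level* of a pair is
$$\ell(p,q)=qm_0-pn_0 .$$
The pairs of a given level form one progression with step $(m_0,n_0)$, so each level contains $g$ pairs modulo $(m,n)$. With even headways, the lag is an increasing affine function of the level, so a window selects consecutive levels.

Our assumption on the window is
$$L<h^i+h^j. \tag{1}$$

## 2 Optimal Patterns Based on Rearrangement

With flexible headways, lags need not be ordered by level. We first show that this order can be restored at no cost.

### 2.1 Sorting the Lags

A vector is *majorized* by another if it is the image of the latter under a doubly stochastic matrix. Majorization preserves headway bounds. By Jensen's inequality, it also does not increase the sum of any convex function of the headways.

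To see the idea of the proof, imagine that each bus dwells at the node, so that synchronized buses are present together. Condition (1) allows this without two buses of one line overlapping. The progress of the two lines traces a curve on a torus. While both buses dwell, the curve has a fixed direction, so its passages through that region are parallel. Uncrossing the curve therefore leaves them intact.

**Theorem 1.** *Assume (1). Consider a cyclic timetable whose synchronized pairs have lags $d_0\le\dots\le d_{s-1}$. There are $g$ timetables of type $(m_0,n_0)$, indexed by $\rho=0,\dots,g-1$, with the following properties.*

*(a) Their periods add up to $T$.*

*(b) Their $m$ headways of line $i$, taken together, are majorized by the original ones. The same holds for line $j$.*

*(c) In timetable $\rho$, level $k$ is synchronized if and only if $0\le\rho+gk<s$, and its lag is then $d_{\rho+gk}$.*

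**Proof.** *Step 1: the curve.* Choose $0<u<h^i$ and $0<v<h^j$ with $u+v>L$, and then $c$ with $L-u<c<v$. Define increasing functions $A,B:\mathbb R\to\mathbb R$, affine between consecutive points of $\frac12\mathbb Z$, by
$$A(p)=a_p,\quad A(p+\tfrac12)=a_p+u,\qquad B(q)=b_q-c,\quad B(q+\tfrac12)=b_q-c+v .$$
Let $F=B^{-1}\circ A$, so that $F(x+m)=F(x)+n$. For each pair $e=(p,q)$ modulo $(m,n)$, put $F_e(x)=F(x+p)-q$. If $0<x,y<\frac12$, then
$$F_e(x)=y\iff d(e)=c+2ux-2vy. \tag{2}$$

The family $(F_e)$ consists of $m$ piecewise affine functions and their vertical integer translates. It is also invariant under $x\mapsto x+1$. We can therefore cut $\mathbb R$ at a discrete 1-periodic set containing $\frac12\mathbb Z$ so that, on each open cell:

- every $F_e$ is affine and takes no value in $\frac12\mathbb Z$;
- any two of these functions are identical or nowhere equal.

An *arc* is the part of the graph of $F$ over one cell, taken modulo $(m,n)$. Its *duration* is the increase of $A$ along it, which equals the increase of $B$. There are finitely many arcs, with total duration $T$. Over each cell, each $F_e$ is a translated copy of an arc.

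*Step 2: uncrossing.* Number the arcs. Over each cell, list all copies from top to bottom, breaking ties by arc number. This list is indexed by $\mathbb Z$. At the common endpoint of two cells, both lists enumerate the same discrete multiset of values, so exactly one shift of indices matches them. Joining matched copies gives continuous, strictly increasing functions
$$\dots\ge G_{-1}\ge G_0\ge G_1\ge\cdots .$$

Integer translations preserve this construction, so they act by shifting the index. There are $m$ classes under vertical translation, and hence $G_\kappa-1=G_{\kappa+m}$. Also $G_\kappa(x+1)=G_{\kappa-n'}(x)$ for some integer $n'$. These two identities give
$$\sum_{\kappa=1}^m\big(G_\kappa(1)-G_\kappa(0)\big)=n'.$$
Over $[0,1]$, the graphs of $G_1,\dots,G_m$ contain one copy of each arc, so the sum also equals $F(m)-F(0)=n$. Therefore
$$G_\kappa(x+p)-q=G_{\kappa+g\ell(p,q)}(x), \tag{3}$$
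and this identity respects arc numbers.

By (3), each graph is invariant under $(m_0,n_0)$. Moreover, every copy of an arc has exactly one translate that belongs to one of $G_0,\dots,G_{g-1}$ and lies over $[0,m_0]$. So these $g$ pieces use each arc exactly once.

*Step 3: the new timetables.* Travel along $G_\rho$, crossing each copy at constant speed in the duration of its arc. Let $\tilde a_p$ be the time at which $x=p$, and let $\tilde b_q-c$ be the time at which $y=q$. This defines timetable $\rho$, of type $(m_0,n_0)$. Property (a) follows from Step 2.

Over $[p,p+\frac12]$, time increases at rate $2u$ per unit of $x$. Over a cell $J\subset[p+\frac12,p+1]$, the rate is $2(\eta_J-u)$, where $\eta_J$ is the original headway of line $i$ during which that arc occurred. Thus
$$\tilde a_{p+1}-\tilde a_p=u+\sum_J2|J|(\eta_J-u)=\sum_J2|J|\,\eta_J .$$
The weights $2|J|$ add up to one. Since each arc is used once, each original headway also receives total weight one over all new headways. The matrix of weights is therefore doubly stochastic. For line $j$, use the vertical extents of the arcs in place of $|J|$. This proves (b).

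*Step 4: the lags.* For $\kappa=\rho+gk$, let $\tilde d_\kappa$ be the lag of level $k$ in timetable $\rho$. The new timetables have the same rates $2u$ and $2v$ on the first half of each unit interval. By (3), equivalence (2) thus also holds with $G_\kappa,\tilde d_\kappa$ in place of $F_e,d(e)$.

For $d\in[0,L]$, let $z(d)$ be the point of the line $x+y=\frac12$ with abscissa $(d-c+v)/(2u+2v)$. This abscissa lies in $(0,\frac12)$. By (2), $F_e$ passes through $z(d)$ exactly when $d(e)=d$, and $G_\kappa$ does so exactly when $\tilde d_\kappa=d$. Both families have equally many curves through each point, so every lag in $[0,L]$ keeps its multiplicity.

Finally, $G_\kappa$ meets this line once, at an abscissa that is nondecreasing in $\kappa$. Hence the indices with $\tilde d_\kappa\in[0,L]$ are consecutive, and their lags are sorted. The origin of the index $\kappa$ was arbitrary. Choosing it so that these indices are $0,\dots,s-1$ gives (c). ∎

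For coprime frequencies, the result is one timetable with the same period, the same lags in $[0,L]$, and headways at least as regular. Sorting is then harmless for any reward on lags that vanishes outside an interval shorter than $h^i+h^j$, even with convex headway penalties. This includes transfers in both directions when $2W<h^i+h^j$.

### 2.2 Strips

Write $s=gk+r$ with $0\le r<g$. A *strip of size $s$* consists of all pairs of levels $0,\dots,k-1$ and $r$ consecutive pairs of level $k$, modulo $(m,n)$. It is unique up to translation by multiples of $(m_0,n_0)$.

Keep the headway ranges fixed. Let $P_k$ be the set of periods of the timetables of type $(m_0,n_0)$ that synchronize levels $0,\dots,k-1$. As a bounded projection of a polyhedron, $P_k$ is a closed interval or is empty. Clearly $P_0\supseteq P_1\supseteq\cdots$, and $T/g\in P_0$.

**Theorem 2.** *Assume (1), and let $s=gk+r$ with $k\ge0$ and $0\le r<g$. The following are equivalent.*

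*(i) $\sigma\ge s$.*

*(ii) $T\in(g-r)P_k+rP_{k+1}$, where the last term is omitted if $r=0$.*

*(iii) Some cyclic timetable synchronizes a strip of size $s$.*

**Proof.** Assume (i), and apply Theorem 1 to an optimal timetable. The first $r$ resulting timetables have periods in $P_{k+1}$, and the others have periods in $P_k$. Convexity gives (ii). Also, (iii) clearly implies (i).

Assume (ii). If $r=0$, then (iii) is immediate. Otherwise, take timetables $(a,b)$ and $(a',b')$ witnessing $\tau\in P_k$ and $\tau'\in P_{k+1}$, with $(g-r)\tau+r\tau'=T$. Interpolate the four sequences linearly between integers, so that the lags $d,d'$ are defined on $\mathbb R^2$.

If $p>p'$ and $q<q'$ are integers, the lags of $(p,q)$ and $(p',q')$ differ by at least $h^i+h^j>L$. The pairs of levels $0,\dots,k$ are all synchronized in $(a',b')$, so they form a chain in the coordinatewise order. Join consecutive ones to obtain a monotone curve $\Gamma$, invariant under $(m_0,n_0)$.

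We claim that a constant can be added to $b$ so that levels $0,\dots,k-1$ remain synchronized and $d(z)=d'(z)$ for some $z\in\Gamma$. This is clear if $k=0$. If $k\ge1$, the admissible constants form a closed interval. At its lower end, some pair on $\Gamma$ has $d=0\le d'$. At its upper end, some pair has $d=L\ge d'$. The product of this interval and $\Gamma$ is connected, which proves the claim.

Write $z=(x,y)$. Define a new function for line $i$ by using the slopes of $a'$ on $[x,x+rm_0]$ and those of $a$ on $[x+rm_0,x+m]$, repeated periodically. Do the same for line $j$, starting at $y$, and give $z$ the lag $d(z)$. All slopes lie in the headway ranges, so the values at integers form a feasible timetable of period $T$.

The new lag equals $d'$ on the box from $z$ to $z+r(m_0,n_0)$. It equals $d$ on the box from there to $z+(m,n)$. The two boxes cover one full period of $\Gamma$, and the first contains $r$ consecutive pairs of level $k$. This gives (iii). ∎

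### 2.3 Computing the Optimum

It remains to find the intervals $P_k$. Put $N=m_0+n_0$, and define a lattice path $(e_t)$ with $e_0=(0,0)$ as follows. If the current level is below $n_0$, increase $q$ by one. Otherwise, increase $p$ by one. This is the classical Christoffel path, and
$$\ell(e_t)=tm_0\bmod N,\qquad e_{t+N}=e_t+(m_0,n_0). \tag{4}$$
Extended to all $t\in\mathbb Z$, it visits every pair of levels $0,\dots,N-1$, and each step corresponds to one headway.

The path can be exponentially long. We compress it by the standard method of first-return maps (compare Rauzy, 1979).

**Lemma 1.** *Let $0<M<N$ be coprime. Let labels $\lambda(0),\dots,\lambda(N-1)$ in a monoid be constant on each of at most three intervals. The product $\lambda(0)\lambda(M)\cdots\lambda((N-1)M)$, with arguments modulo $N$, can be computed with $O(\log^4N)$ multiplications. Each intermediate result is a product of at most $N$ labels.*

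**Proof.** Suppose there are currently $c$ intervals. If $M>N/2$, replace each argument $x$ by $-x\bmod N$. This replaces $M$ by $N-M$ and adds at most one interval.

The first return of $x\mapsto x+M\bmod N$ to $\{0,\dots,M-1\}$ is $x\mapsto x-N\bmod M$. The required product is the corresponding product for this smaller rotation, with labels
$$\lambda'(x)=\lambda(x)\lambda(x+M)\lambda(x+2M)\cdots,$$
where the arguments stay below $N$. Each new label is a product of at most $c+1$ powers. Their exponents change only at the residues modulo $M$ of $N$ and of the old cut points. So $\lambda'$ has at most $c+2$ intervals.

Each round at least halves the modulus. There are thus $O(\log N)$ rounds with $O(\log N)$ intervals each, and repeated squaring computes the powers. ∎

**Theorem 3.** *Under (1), one can compute, in time polynomial in the binary length of the data, a rational number $s^*$ with the following property. For every integer $t\ge1$, the cyclic optimum for type $(tm,tn)$ and period $tT$, with the same headway ranges and window, is $\lfloor ts^*\rfloor$. In particular, $\sigma=\lfloor s^*\rfloor$.*

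**Proof.** The pairs $(0,0)$ and $(-1,1)$ have levels $0$ and $N$, and by (1) they cannot both be synchronized. Hence $P_k=\emptyset$ for $k>N$.

Fix $k\le N$. A step of the path from level $x$ relates the times $(a,b)$ before the step to the times $(a',b')$ after it:

- if $x<n_0$, then $a'=a$ and $h^j\le b'-b\le H^j$;
- if $x\ge n_0$, then $b'=b$ and $h^i\le a'-a\le H^i$;
- if $x<k$, then in addition $0\le b-a\le L$.

These relations are systems of difference constraints on four variables. Eliminating the middle variables shows that a composition of two such relations is again one, possibly empty. It takes a constant number of arithmetic operations.

By (4) and Lemma 1, we can compute the composition $R$ of all $N$ steps in polynomial time. The numbers have polynomial size, because each finite bound is a shortest path length in a constraint graph with $O(N)$ vertices. Now $P_k$ is the set of $\tau$ for which $R$ relates some $(a,b)$ to $(a+\tau,b+\tau)$. Its endpoints are given by linear programs of constant size.

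Find by bisection the largest $k$ with $T/g\in P_k$. If $P_{k+1}=\emptyset$, put $\theta=0$. Otherwise, let $\theta\in[0,1)$ be the largest number with $T/g\in(1-\theta)P_k+\theta P_{k+1}$. Put $s^*=g(k+\theta)$.

The instance scaled by $t$ has the same intervals $P_k$. Since they are nested and convex, condition (ii) of Theorem 2 holds for it exactly when $s/(tg)\le k+\theta$. ∎

Once the optimal strip is known, departure times are obtained by solving one system of difference constraints.

## 3 Determinant Inequalities

The knapsack inequalities compare pairs in one row or one column of the synchronization matrix. We can instead compare pairs along any lattice direction. Define
$$\varphi(p,q)=\min(qh^j,qH^j)-\max(ph^i,pH^i).$$
Every timetable satisfies $d(e+(p,q))-d(e)\ge\varphi(p,q)$. Call $(p,q)\in\mathbb Z^2$ a *conflict vector* if $\varphi(p,q)>L$. The timetable with even headways shows that $qm-pn>0$ for every conflict vector. Put
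$$\nu=\min\{qm-pn:\ (p,q)\text{ is a conflict vector}\}.$$
For example, the conflict vector $(0,1+\lfloor L/h^j\rfloor)$ has value $m(1+\lfloor L/h^j\rfloor)$. This is the bound obtained by adding the row knapsack inequalities.

**Theorem 4.** *In the cyclic model, $\sigma\le\nu$. Under (1), some timetable of type $(m,n)$ with the given headway ranges, but possibly another period, has $\nu$ synchronizations. If in addition one line is rigid, then $\sigma=\nu$.*

**Proof.** Let $(p,q)$ be a conflict vector. Together with $(m,n)$, it generates a subgroup of $\mathbb Z^2$ of index $qm-pn$. Two pairs in one coset that are distinct modulo $(m,n)$ differ, modulo $(m,n)$, by a nonzero multiple of $(p,q)$. Their lags then differ by more than $L$. Each coset thus contains at most one synchronization, whatever the period.

Assume (1), and put $k=\nu/g$. Since $(-1,1)$ is a conflict vector, $1\le k\le N$. On the path (4), mark the indices $t$ with $\ell(e_t)<k$, and define
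$$D_t=\sup\{\varphi(e_t-e_{t'}):\ t'\text{ marked}\}.$$
If $t$ and $t'$ are both marked, then $\ell(e_t-e_{t'})<k$, so this difference is not a conflict vector. As $\varphi(0,0)=0$, we get $0\le D_t\le L$ for marked $t$.

Increasing $q$ by one changes $\varphi$ by an amount in $[h^j,H^j]$. Increasing $p$ by one changes it by an amount in $[-H^i,-h^i]$. These bounds pass to the supremum, so every $D_t$ is finite and the increments of $D$ define feasible headways. Since $D_{t+N}=D_t$, the headways are periodic and both lines have the same period. We obtain a timetable with $d(e_t)=D_t$, which synchronizes $k$ levels and hence $\nu$ pairs.

If one line is rigid, its headways force the period for type $(m,n)$ to be $T$. ∎

For coprime frequencies and two rigid lines, Theorem 4 gives $\sigma=\lfloor\lambda m\rfloor+1$, where $\lambda=Ln/T$. So about $\lambda$ synchronizations per trip of line $i$ need no flexibility. The typical gain from flexibility is much larger than the relative amplitude itself.

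**Corollary 1.** *Let $0<\varepsilon\le\frac14$, $0\le\lambda\le1-\sqrt\varepsilon$ and $0<\eta<1$. There is a finite union $Z$ of intervals, of total length at most $4\eta$, with the following property. If $n/m\in[1,2]\setminus Z$, $L=\lambda T/n$, $\delta^j=\varepsilon T/n$ and $\delta^i\le\varepsilon T/m$, then*
$$\lambda+\eta\sqrt\varepsilon\ \le\ \frac\sigma m\ \le\ \lambda+\frac{9\sqrt\varepsilon}{\eta}.$$

**Proof.** Condition (1) holds. Write $\omega=n/m$ and $z=q-p\omega=(qm-pn)/m$.

For the upper bound, put in $Z$ all $\omega\in[1,2]$ such that $p\omega$ is within $\sqrt\varepsilon$ of an integer for some $1\le p\le\eta/\sqrt\varepsilon$. These have total length at most $2\eta$. For any other $\omega$, Dirichlet's approximation theorem gives coprime $p_0,q_0$ with
$$|p_0\omega-q_0|\le\sqrt\varepsilon,\qquad \eta/\sqrt\varepsilon<p_0\le1/\sqrt\varepsilon .$$
For $0\le p<p_0$, the numbers $q-pq_0/p_0$ cover all multiples of $1/p_0$, and each differs from $q-p\omega$ by less than $1/p_0$. Hence some such $(p,q)$ has
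$$z_0<z\le z_0+3/p_0,\qquad\text{where } z_0=\frac{\lambda+4\varepsilon p_0}{1-\varepsilon}\le\lambda+6\sqrt\varepsilon .$$
Here $q>0$ and $(n/T)\varphi(p,q)\ge(1-\varepsilon)z-2\varepsilon p\omega>\lambda$. So $(p,q)$ is a conflict vector, and $\sigma/m\le z\le\lambda+9\sqrt\varepsilon/\eta$.

For the lower bound, make line $i$ rigid, which cannot increase $\sigma$. Theorem 4 then gives $(p,q)$ with $\sigma/m\ge z$ and $z-\varepsilon|q|>\lambda$. Suppose that $z<\lambda+\eta\sqrt\varepsilon$. Then $0<z<1$ and $|q|<\eta/\sqrt\varepsilon$. It follows that $p\ne0$ and $|p|\le|q-z|<|q|+1$, so $|p|<\eta/\sqrt\varepsilon$.

For each such $p$, the values $\omega\in[1,2]$ with $-p\omega\bmod1\in(\lambda,\lambda+\eta\sqrt\varepsilon)$ have total length $\eta\sqrt\varepsilon$. Adding all of them to $Z$ costs at most $2\eta^2$. ∎

## 4 The Original Model

### 4.1 One Node

The conditions on the first and last trips destroy the translation symmetry used above. Their effect can nevertheless be bounded explicitly. Let $\mathrm{OPT}$ be the optimum of the original model, and put
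$$D=\max\{|t^i+w-t^j|,\ |t^i+W-t^j|\},\qquad \Theta=\max\Big\{\frac{2H^iT}{m\delta^i},\ \frac{2H^jT}{n\delta^j}\Big\}.$$

**Theorem 5.** *For two lines and one node, assume (1) and $\delta^i,\delta^j>0$. Then*
$$\lfloor s^*\rfloor\,(1-D/T)\ \le\ \mathrm{OPT}\ \le\ s^*(1+\Theta/T).$$
*In particular, if $m$, $n$ and $T$ are multiplied by a positive integer $t$ and the other data are fixed, the optimum is $ts^*+O(1)$.*

**Proof.** Take an optimal cyclic timetable, choose the time origin uniformly in one period, and keep the departures in $[0,T)$. They are feasible for the original model. The two departures of a synchronized pair differ by at most $D$, so the pair is lost with probability at most $D/T$. This gives the lower bound.

For the upper bound, place $R$ copies of an optimal solution at intervals of $T+\Theta$ around a cycle. Choose $R$ so that $t'=R(T+\Theta)/T$ is an integer. Consider either line, with mean headway $\mu=T/f$. Its gap between consecutive copies lies in $[\Theta,\Theta+2H]$.

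For either value $K\in\{\lfloor\Theta/\mu\rfloor+1,\lceil\Theta/\mu\rceil+1\}$, the inequality $\Theta\delta/\mu\ge2H$ gives $Kh\le\Theta$ and $KH\ge\Theta+2H$. The gap can therefore be split into $K$ feasible headways. Mixing the two values, we insert exactly $R\Theta/\mu=(t'-R)f$ trips.

The result is a cyclic timetable of type $(t'm,t'n)$ and period $t'T$. Theorem 3 gives $R\cdot\mathrm{OPT}\le t's^*$.

For the last statement, scaling multiplies $s^*$ by $t$ and leaves $D$ and $\Theta$ unchanged. ∎

### 4.2 Many Nodes

With several nodes, the travel times can make one trip interact with distant parts of the other line. This is enough to encode a tiling of an exponentially large square, as in other translation-invariant problems (Gottesman and Irani, 2013).

**Theorem 6.** *When all data, including frequencies, are written in binary, deciding whether the original model has a solution with at least a given number of synchronizations is NEXP-complete. This holds for two lines, with the number of nodes part of the input.*

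**Proof.** For membership, guess the synchronized pairs and solve the resulting difference constraints in exponential time.

For hardness, we use the following NEXP-complete problem (Papadimitriou, 1994, Chapter 20). We are given a set of tiles, horizontal and vertical compatibility relations, a distinguished tile, and $M\ge4$ in binary. We must decide whether the $M\times M$ square has a compatible tiling with the distinguished tile in its first cell.

*From tilings to words.* Put $N=M^2$. Let $c\ge4$ be the least integer dividing neither $M$ nor $N-1$. It is polynomially bounded in $\log M$. A *symbol* consists of a tile, a flag, a stage in $\{1,2,3,4\}$, and a clock in $\mathbb Z_c$. Symbols of stages 1 and 3 must be flagged, and those of stage 2 must not be.

For $k\in\{1,2,3,M,N-1\}$, define a relation $R_k$ on symbols by requiring the second clock to equal the first plus $k$, together with the following conditions.

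- $R_1$: the stages are $(1,2)$, $(2,2)$, $(2,3)$, $(3,4)$ or $(4,4)$. The tiles are horizontally compatible unless the second symbol is flagged.
- $R_M$: the tiles are vertically compatible and the flags agree. If the first stage is 1, the second is 3.
- $R_{N-1}$: the first symbol has stage 1 and the distinguished tile.

Related symbols are always distinct, since their clocks differ. Call a word $s_1\dots s_N$ *valid* if $(s_p,s_{p+k})\in R_k$ whenever $p+k\le N$.

In a valid word, $s_1$ has stage 1 and $s_{M+1}$ has stage 3, so $s_2,\dots,s_M$ have stage 2. The flags therefore occur exactly at the positions congruent to 1 modulo $M$, and the word lists a tiling row by row. Conversely, every tiling gives a valid word.

*From words to differences.* Give the symbols distinct powers of 5 as codes $\gamma(s)$, all at most $C$. A sum of at most four codes determines its multiset of symbols. Put
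$$K=\{0,1,2,3,M,N-1\},\qquad E_0=\{0\},\qquad E_k=\{\gamma(s')-\gamma(s):(s,s')\in R_k\}\quad(k\ne0).$$
We claim that a valid word exists if and only if there are real numbers $x_p,y_p$ with
$$y_{p+k}-x_p\in E_k\qquad(k\in K,\ 1\le p\le N-k). \tag{5}$$
A valid word gives the solution $x_p=y_p=\gamma(s_p)$.

Conversely, (5) forces $y=x$ and $x_{p+1}-x_p=\gamma(s'_p)-\gamma(s_p)$ for some $(s_p,s'_p)\in R_1$. The condition for $k=2$ gives an equality of multisets
$$\{s'_p,s'_{p+1},u\}=\{s_p,s_{p+1},u'\}$$
for some symbols $u,u'$. If $s'_p\ne s_{p+1}$, then $s'_p=u'$ and $s_{p+1}=u$, so $s'_{p+1}=s_p$. Thus each link is either *forward*, with $s'_p=s_{p+1}$, or *backward*, with $s'_{p+1}=s_p$. From $s_p$ to $s_{p+1}$, the clock rises by one in the first case and falls by one in the second.

The condition for $k=3$ gives
$$\{s'_p,s'_{p+1},s'_{p+2},u\}=\{s_p,s_{p+1},s_{p+2},u'\}$$
for some $u,u'$. If the clocks of $s_p,s_{p+1},s_{p+2}$ were $z,z+1,z$, then clock $z$ would occur at least twice on the right and at most once on the left. If they were $z,z-1,z$, then clock $z+1$ would occur at least twice on the left and at most once on the right. So all links have the same direction.

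Replacing $x_p$ and $y_p$ by $-x_{N+1-p}$ preserves (5) and reverses this direction. We may therefore assume that all links are forward. With $s_N=s'_{N-1}$, we then have $x_p=\gamma(s_p)+\text{const}$.

For $k\ne0$, condition (5) now gives $\{s_{p+k},u\}=\{s_p,u'\}$ for some $(u,u')\in R_k$. As $u\ne u'$, we get $(s_p,s_{p+k})=(u,u')$. The word is valid, and the claim follows.

*From differences to timetables.* Let $\mu=8(N+1)C$ and $T=N\mu$. Give both lines frequency $N$ and amplitude $C$. For each $k\in K$ and $z\in E_k$, create a node for transfers from $i$ to $j$ with
$$w=W=0,\qquad t^j=0,\qquad t^i=(k+\tfrac12)\mu+z .$$
The target is $\sum_{k\in K}(N-k)$. This instance has polynomial size. The values $t^i$ are distinct, so a pair of trips is synchronized at no more than one node.

Write $X^i_p=(p-1)\mu+x_p$ and $X^j_q=(q-\frac12)\mu+y_q$. For a valid word, $x_p=y_p=\gamma(s_p)$ is feasible and attains the target.

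Conversely, suppose that $(p,q)$ is synchronized at node $(k,z)$ in a feasible solution. By the headway bounds, $X^j_1-X^i_1$ is within $(2N+1)C<\mu/4$ of $(k-q+p+\frac12)\mu$. Hence the integer $k-q+p$ is the same for all synchronizations. Since $|X^j_1-X^i_1|\le\mu+C$, this integer is $0$ or $-1$.

If it is $-1$, there are at most $\sum_{k\in K}(N-k-1)$ synchronizations, which is below the target. If it is $0$, attaining the target requires all the conditions (5). ∎

Since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem, SBT with binary frequencies is unconditionally outside NP. With unary frequencies it is in NP. The reduction uses travel times comparable to $T$, so it concerns the model in general and not realistic networks.

## 5 Numerical Examples

The following cyclic examples can be checked by hand.

**Parameters from the benchmark ranges.** Take $T=240$, $m=13$, $n=18$, $L=5$, and amplitudes equal to 5% of the mean headways. Then
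$$39\,\varphi(p,q)=40\,\ell(p,q)-36|p|-26|q| .$$
A conflict requires this value to exceed 195. The vector $(1,2)$ has level 8 and value 232, so $\sigma\le8$.

If line $i$ is made rigid, the term $36|p|$ disappears. Levels below 5 give no conflict. For levels 5, 6 and 7, the least values of $|q|$ are 1, 6 and 5, which give 174, 84 and 150. Theorem 4 therefore yields $\sigma=8$.

| Optimum with even headways | Optimum with 5% amplitude | Summed knapsack bound |
|:-:|:-:|:-:|
| 5 | 8 | 13 |

**The period matters.** Take $m=n=2$, $T=8$, both headway ranges $[3,5]$, and $L=3$. Then $P_1=[3,5]$, $P_2=\{3\}$ and $P_3=\emptyset$. Hence $\nu=4$, while $\theta=\frac12$ and $\sigma=3$. With two flexible lines, the determinant bound cannot replace Theorem 3.

**Condition (1) is sharp.** Take $m=n=2$, $T=6$, both headway ranges $[1,5]$, and $L=2=h^i+h^j$. The times $a=(0,1)$ and $b=(1,2)$ give four synchronizations. A strip of size four contains $(p,p)$ and $(p,p+1)$ for every $p$. It forces every headway of line $j$ to be at most 2, and hence $T\le4$. So Theorems 1 and 2 can fail when equality holds in (1).

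## 6 Conclusions

For two lines, one node and a window satisfying (1), the cyclic problem has an explicit solution. Flexibility widens the strip of pairs that even headways would synchronize, and the largest feasible strip can be found without listing the trips. When both amplitudes are positive, the same computation gives the long-run synchronization rate of the original model. With many nodes and binary frequencies, the original model has no polynomial algorithm, even for two lines.

Two cases remain open. For the original model with one node and binary frequencies, we have the estimate of Theorem 5 but no exact polynomial algorithm. For $L\ge h^i+h^j$, strips need not be optimal, and we do not know which patterns replace them.
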